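# CONJUGATE NONPARAMETRIC PRIORS FOR A CONTINUUM OF SURVIVAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a prior for survival functions indexed by a covariate in the $p$-dimensional unit cube. Each margin is a prescribed neutral to the right process whose Lévy density is of order $1/s$ at the origin, for instance a Dirichlet process with a positive base density. The prior does not depend on the sample size, and its posterior given untied right-censored data is explicit. Suppose that the true hazard is bounded and $\beta$-Hölder in the covariate, $\beta\le2$, with a gradient that is also $(\beta-1)$-Hölder in time if $\beta>1$. Suppose also that the density of the units at risk is $\beta/2$-Hölder and bounded away from zero and infinity. At interior covariate values and on bounded time intervals, the prior tuned to $\beta$ then attains the minimax rate $n^{-\beta/(2\beta+p)}$, and a prior tuned to a lower smoothness gives credible bands with at least nominal asymptotic coverage. Conversely, no prior generated by a Poisson process of jumps in time improves on $n^{-2/(4+p)}$, even over three polynomial hazards, and such a prior that is optimal for one $\beta$ loses a power of $n$ at every other.

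**Key words and phrases:** Bayesian nonparametrics, Completely random measures, Credible bands, Dependent Dirichlet process, Lévy copulas, Minimax rate, Right-censored data, Survival regression.

## 1. Introduction

Completely random measures (CRMs) give priors that can be updated exactly under censoring. If $\mu$ is a CRM on $\mathbb R^+$, then $S(t)=\exp\{-\mu(0,t]\}$ is the *neutral to the right* (NTR) process of Doksum (1974). The class contains the Dirichlet process (Ferguson, 1974) and the beta process prior (Hjort, 1990). Its posterior under right censoring was found by Ferguson and Phadia (1979), and its large-sample theory is due to Kim and Lee (2001, 2004).

Epifani and Lijoi (2010) joined two NTR processes with given margins by a Lévy copula and showed that exact updating survives. They presented their model as a dependent process in the sense of MacEachern (1999), with a two-point covariate space, and singled out explicit estimators as its advantage over stick-breaking constructions. Riva-Palacio and Leisen (2018) treated any finite number of groups. Regression, however, calls for a family

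$$S(t|z)=\exp\{-\mu_z(0,t]\},\qquad z\in\mathcal Z=[0,1)^p. \tag{1.1}$$

With a continuous covariate, no unit is observed at a given $z$, so everything known about $S(\cdot|z)$ is borrowed from other covariate values. Can a prior with given margins and an explicit posterior do this borrowing as well as the best frequentist method?

We show that it can, and determine how far. The regularity conditions on the truth are those summarized in the abstract and stated in Definition 2.

(i) For each $b>0$ and each NTR margin with Lévy density of order $1/s$ at zero, we build a conjugate prior $\Pi_b$ that has this margin at every $z$. In particular we obtain a conjugate dependent Dirichlet process.

(ii) For a truth of smoothness $\beta\le2$, the posterior of $S(\cdot|z)$ at an interior point contracts at rate $n^{-\min(\beta,b)/(2b+p)}$, uniformly on a bounded time interval. For $b=\beta$ this is the minimax rate, with no logarithmic factor.

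(iii) For $b<\beta$ the posterior is asymptotically Gaussian, and credible bands for $t\mapsto S(t|z)$ are asymptotically conservative confidence bands.

(iv) No prior in which the $\mu_z$ are generated by one Poisson process of jumps in time can exploit smoothness beyond two or adapt to $\beta$. This holds whatever the margins, and even if the prior depends on $n$.

Some restriction on the margins is needed. We also prove that stable margins of index above $1/2$ make a fixed prior of this type inconsistent, however they are coupled.

These results connect with several lines of work. NTR priors have been used for regression under proportional hazards, for which Kim (2006) proved a Bernstein–von Mises theorem. Riva-Palacio, Leisen and Griffin (2022) relaxed proportionality through a finite vector of latent CRMs. Jumps that are localized in the covariate appear in Rao and Teh (2009) and in the kernel beta process of Ren, Wang, Dunson and Carin (2011). Brück (2025) gives a posterior calculus for a much larger class of infinitely divisible priors. Adaptive near-minimax rates for conditional densities are known for priors that require posterior simulation (Shen and Ghosal, 2016; Norets and Pati, 2017). Those proofs use a dominated likelihood, which is unavailable here because (1.1) selects discrete distributions. The frequentist benchmark is the local Kaplan–Meier estimator of Beran (1981) and Dabrowska (1987). We know of no earlier conjugate prior shown to attain a minimax rate in fully nonparametric survival regression.

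Section 2 describes the class of priors and its posterior, and Section 3 constructs $\Pi_b$. Section 4 gives the rate and the coverage of credible bands. Section 5 contains the negative results and Section 6 some final comments. The proofs are collected in the Appendix.

## 2. Some preliminaries

Let $\gamma$ be a measure on $\mathbb R^+$ with a positive, locally integrable density. For $t>0$ let $\nu_t$ be a $\sigma$-finite measure on functions $x:\mathcal Z\to[0,\infty)$, all maps being jointly measurable. We assume that $\int(1-e^{-x(z)})\nu_t(dx)$ is positive and finite, and locally $\gamma$-integrable in $t$, for every $z$.

**Definition 1.** A *dependent NTR prior* is the law of (1.1) when $\mu_z=\sum_jx_j(z)\delta_{t_j}$ and $\{(t_j,x_j)\}$ is a Poisson process with intensity $\gamma(dt)\nu_t(dx)$. It has *margin* $\rho$ if $\nu_t\{x(z)\in ds\}=\rho_t(s)\,ds$ on $(0,\infty)$ for all $t$ and $z$.

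For finitely many covariate values this is a vector of CRMs without drift or fixed atoms. Choosing $\nu_t$ with a given margin amounts to choosing compatible Lévy copulas for all such vectors (Kallsen and Tankov, 2006).

Unit $i$ has covariate $Z_i$, survival time $Y_i$ with survival function $S(\cdot|Z_i)$, and censoring time $C_i$. The data are $\boldsymbol D=\{(Z_i,T_i,\Delta_i)\}_{i=1}^n$, where $T_i=Y_i\wedge C_i$ and $\Delta_i=1\{Y_i\le C_i\}$. As usual, covariates and censoring times are treated as fixed when updating. Put $R_i(t)=1\{T_i\ge t\}$ and define probability measures

$$Q_{i,t}(dx)\propto(1-e^{-x(Z_i)})\exp\Big\{-\sum_{l\ne i}R_l(t)x(Z_l)\Big\}\nu_t(dx). \tag{2.1}$$

The next statement is essentially that of Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018). We include a short proof because our Lévy measures have no joint density.

**Proposition 1.** *Suppose that no exact observation is tied with another observation. Given $\boldsymbol D$, the family $(\mu_z)$ is distributed as*

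$$\mu_z^*+\sum_{i:\Delta_i=1}x_i(z)\,\delta_{T_i}.$$

*Here $\mu^*$ is as in Definition 1 with $\nu_t$ replaced by $\exp\{-\sum_lR_l(t)x(Z_l)\}\nu_t(dx)$, the jump $x_i$ has law $Q_{i,T_i}$, and all these elements are independent.*

For a finite list $\mathcal R$ of covariate values, set

$$g_t(z;\mathcal R)=\int(1-e^{-x(z)})\,e^{-\sum_{z'\in\mathcal R}x(z')}\,\nu_t(dx).$$

Let $\mathcal R(t)$ list the covariates at risk at time $t$, and let $\mathcal R_i$ be $\mathcal R(T_i)$ with unit $i$ removed. By Proposition 1, the posterior mean of $S(t|z)$ is

$$\hat S(t|z)=\exp\Big\{-\int_0^tg_s(z;\mathcal R(s))\gamma(ds)\Big\}\prod_{i:\,T_i\le t,\ \Delta_i=1}\frac{g_{T_i}(Z_i;\mathcal R_i\cup\{z\})}{g_{T_i}(Z_i;\mathcal R_i)}. \tag{2.2}$$

## 3. A dependent process with given margins

We consider margins for which there are constants $0<c_1\le c_2$ such that

$$c_1\le s\rho_t(s)\le c_2\quad(0<s\le1,\ t>0),\qquad \sup_{t\le\tau}\int_1^\infty\rho_t(s)\,ds<\infty\quad(\tau>0). \tag{3.1}$$

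**Example 1.** (*Dirichlet, beta and gamma margins*). If $\gamma$ is finite and $\rho_t(s)=e^{-s\gamma(t,\infty)}/(1-e^{-s})$, each $1-S(\cdot|z)$ is a Dirichlet process with parameter $\gamma$ (Ferguson, 1974), and (3.1) holds. It also holds for the gamma margin $e^{-s}/s$, and for beta processes whose concentration function is bounded away from zero and infinity.

Each jump of our process is a *peak* on a dyadic cell and a *floor* elsewhere. For $k\ge1$, let $\mathcal P_k(t)$ be the partition of $\mathcal Z$ into dyadic cubes of side $2^{-k}$, translated by $(t,\dots,t)$ modulo one. For fixed $t$ these partitions are nested, and their cells have volume $v_k=2^{-kp}$. Fix $b>0$ and put

$$a_1=0,\qquad a_k=2^{k(2b+p)}\ \ (k\ge2),\qquad \varphi(w)=\frac{1-e^{-w}}{w},\qquad\varphi(0)=1,$$

$$\pi_k(u)=\varphi(a_ku)-\varphi(a_{k+1}u). \tag{3.2}$$

For every $u>0$ the $\pi_k(u)$ are positive and sum to one. Let $\kappa=21c_2$. By dominated convergence, $\sum_kv_k\pi_k(sv_k)\to0$ as $s\to0$. We can therefore fix $\sigma\in(0,1]$ so small that

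$$\rho^\circ(s):=\frac\kappa s\sum_kv_k\pi_k(sv_k)\,1\{s<\sigma\}\le\frac{c_1}{2s}.$$

The floor is defined by matching two tail integrals, in the manner of Ferguson and Klass (1972):

$$U_t(s)=\int_s^\infty(\rho_t-\rho^\circ)(w)\,dw,\qquad G(u)=\kappa\sum_k(1-v_k)\int_u^\infty1\{w<\sigma v_k\}\,\pi_k(w)\frac{dw}w,$$

$$f_t(u)=\inf\{s>0:U_t(s)\le G(u)\}.$$

A *mark* at time $t$ is a triple $(k,B,u)$ with $B\in\mathcal P_k(t)$ and $0<u<\sigma v_k$. Its intensity and its jump are

$$\kappa\,v_k\,\pi_k(u)\frac{du}u,\qquad x(z)=\frac u{v_k}1_B(z)+f_t(u)1_{B^c}(z). \tag{3.3}$$

Let $\nu_t$ be the resulting measure on jumps, and $\Pi_b$ the corresponding prior.

**Proposition 2.** *Under (3.1), $\Pi_b$ is a dependent NTR prior with margin $\rho$. For each $\tau>0$:*

(i) *$f_t(u)\le u^6$ for all $t\le\tau$ and all $u$ below a constant $u_\tau>0$;*

(ii) *at any fixed point, $z\mapsto\mu_z$ is almost surely continuous in total variation on $(0,\tau]$.*

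Under $\Pi_b$ the function $g_t$ in (2.2) is a series of one-dimensional integrals. The data enter it only through the numbers at risk in the cells.

The ingredients have separate roles. With about $n$ units at risk, (2.1) selects masses $u$ of order $1/n$. Then (3.2) selects cells of side about $n^{-1/(2b+p)}$, so a fixed prior produces a shrinking bandwidth. The floors restore the prescribed margin exactly, yet by (i) they are too low to affect the posterior at this order. Finally, the motion of the grid averages out the first-order bias of a histogram, an idea borrowed from the averaged shifted histogram of Scott (1985).

## 4. Posterior analysis

Now let the triples $(Z_i,Y_i,C_i)$ be i.i.d. from a law $P$. Assume that $Y$ and $C$ are independent given $Z$, and that $Y$ has a conditional hazard rate $\lambda(t|z)$. Write $\Lambda_P$ and $S_P$ for its conditional cumulative hazard and survival function. Let $Z$ have density $f_Z$, and call

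$$y(t,z)=f_Z(z)\,P(T\ge t\mid Z=z)$$

the density of the units at risk. Fix $\tau>0$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$.

**Definition 2.** For $0<\beta\le2$, the class $\mathcal H(\beta,L)$ consists of the laws $P$ such that, for $t,t'\le\tau$ and $z,z'\in\mathcal Z$:

(i) $\lambda(t|z)\le L$ and $1/L\le y(t,z)\le L$;

(ii) $|y(t,z)-y(t,z')|\le L|z-z'|^{\beta/2}$;

(iii) if $\beta\le1$, then $|\lambda(t|z)-\lambda(t|z')|\le L|z-z'|^\beta$;

(iv) if $\beta>1$, the gradient in $z$ satisfies $|\nabla\lambda|\le L$ and $|\nabla\lambda(t|z)-\nabla\lambda(t'|z')|\le L(|t-t'|+|z-z'|)^{\beta-1}$.

The design and the censoring thus need only half the smoothness of the hazard. For $\beta\le1$, no regularity in time is required.

**Theorem 1.** *Let the prior be $\Pi_b$, with a margin satisfying (3.1). Let $0<\beta\le2$ and $z_0\in(0,1)^p$. Then*

$$\sup_{P\in\mathcal H(\beta,L)}\mathrm E_P\,\mathrm E\big[\,\|S(\cdot|z_0)-S_P(\cdot|z_0)\|\ \big|\ \boldsymbol D\big]\le C\,n^{-\min(\beta,b)/(2b+p)}.$$

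*The constant $C$ does not depend on $n$, and is uniform for $z_0$ in compact subsets of $(0,1)^p$.*

By Jensen's inequality the same bound holds for $\hat S$. For $b=\beta$ and $L$ large enough, no estimator has a better rate. To see this, take $q:\mathcal Z\to[1/4,3/4]$ and define $P_q$ by

$$Z\ \text{uniform},\qquad Y\mid Z\sim\mathrm{Exp}(q(Z)),\qquad C\mid Z\sim\mathrm{Exp}(1-q(Z)). \tag{4.1}$$

Then $T$ is standard exponential and independent of $(Z,\Delta)$, while $\Delta\mid Z$ is Bernoulli$(q(Z))$. Estimating $S_P(\tau|z_0)=e^{-\tau q(z_0)}$ is therefore pointwise binary regression. Its minimax rate over a $\beta$-Hölder ball is $n^{-\beta/(2\beta+p)}$ (Stone, 1980).

We turn to the shape of the posterior. Let $\varepsilon_n=n^{-b/(2b+p)}$, $d_1=2^p$, and $d_k=2^{kp}-2^{(k-1)p}$ for $k\ge2$. For $j=1,2$ put

$$A_k(t)=\frac{ny(t,z_0)}{ny(t,z_0)+a_k},\qquad V_{j,n}(t)=\frac1{\varepsilon_n^2}\int_0^t\frac{\lambda(s|z_0)}{ny(s,z_0)}\sum_kd_kA_k(s)^j\,ds. \tag{4.2}$$

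Let $\mathbb B$ be a standard Brownian motion, and let $d_{BL}$ be the bounded Lipschitz distance between laws on the Skorokhod space $D[0,\tau]$. In the next statement all survival functions are evaluated at $z_0$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $b<\beta\le2$. Uniformly over the laws $P\in\mathcal H(\beta,L)$ with $\Lambda_P(\tau|z_0)\ge1/L$,*

$$d_{BL}\Big(\mathcal L\big(\varepsilon_n^{-1}(S-\hat S)\mid\boldsymbol D\big),\ \mathcal L\big(S_P\cdot\mathbb B\circ V_{1,n}\big)\Big)\to0\quad\text{in probability},$$

$$d_{BL}\Big(\mathcal L_P\big(\varepsilon_n^{-1}(\hat S-S_P)\big),\ \mathcal L\big(S_P\cdot\mathbb B\circ V_{2,n}\big)\Big)\to0.$$

*For $\delta\in(0,1)$, let $\hat r_n$ be the posterior $(1-\delta)$-quantile of $\|S-\hat S\|$. Then $\hat r_n=O_P(\varepsilon_n)$ and, with the infimum taken over the same laws,*

$$\liminf_{n\to\infty}\ \inf_P\ P\big(\|\hat S-S_P\|\le\hat r_n\big)\ge1-\delta.$$

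**Remark 1.** The $A_k$ are the shrinkage factors of a Gaussian prior with precision $a_k$ on the Haar coefficients of level $k$. The posterior variance involves $A_k$ and the sampling variance involves $A_k^2$. The same relation makes undersmoothed Gaussian priors conservative (Knapik, van der Vaart and van Zanten, 2011). Here it comes from the choice of $\varphi$. Indeed, for $A=\eta/(\eta+a)$, direct integration gives

$$\eta^2\int_0^\infty u\,\varphi(au)e^{-\eta u}du=A,\qquad\eta^3\int_0^\infty u^2\varphi(au)e^{-\eta u}du=A+A^2. \tag{4.3}$$

These identities also cancel the first-order effect of an uneven risk set on the posterior mean; see (A.10). The cancellation is essential to the proof of Theorem 2, and it explains the exponent $\beta/2$ in Definition 2.

## 5. The limits of dependent NTR priors

The prior $\Pi_b$ has to be tuned to $\beta$, and Theorem 1 stops at $\beta=2$. Both limitations are shared by the whole class of Definition 1. Fix $z_0\in(0,1)^p$, and let $\mathcal T_\beta$ consist of the three laws (4.1) with

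$$q_0=\frac12,\qquad q_1=\frac34,\qquad q_2(z)=\frac12+\frac14\Big(\frac{|z-z_0|}{\sqrt p}\Big)^\beta.$$

We have $\mathcal T_\beta\subset\mathcal H(\beta,L)$ once $L$ exceeds a constant depending on $p$ and $\tau$.

**Theorem 3.** *Let $(\Pi^{(n)})$ be any sequence of dependent NTR priors. There are numbers $h_n\in(0,1)$, and a constant $c>0$ depending only on $p$ and $\tau$, such that for all $n$ and all $\beta\in(0,2]$,*

$$\max_{P\in\mathcal T_\beta}\mathrm E_P\,\Pi^{(n)}\Big(|S(\tau|z_0)-S_P(\tau|z_0)|\ge c\min\big\{1,\ h_n^\beta+(nh_n^p)^{-1/2}\big\}\ \Big|\ \boldsymbol D\Big)\ge c.$$

Thus every such prior has an effective bandwidth $h_n$ that does not depend on $\beta$. Say that the sequence *has rate* $r_n$ on $\mathcal T_\beta$ if, for each $P\in\mathcal T_\beta$ and each $M_n\to\infty$, the posterior probability of $|S(\tau|z_0)-S_P(\tau|z_0)|>M_nr_n$ tends to zero in mean.

**Corollary 1.** *For any sequence of dependent NTR priors:*

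(i) *every rate on $\mathcal T_2$ satisfies $r_n\gtrsim n^{-2/(4+p)}$, although the three hazards are polynomials;*

(ii) *if the sequence has rate $n^{-b/(2b+p)}$ on $\mathcal T_b$ for some $b\le2$, then for every $\beta\le2$ each of its rates on $\mathcal T_\beta$ satisfies $r_n\gtrsim n^{-\min(\beta,b)/(2b+p)}$.*

So, for $b\le2$, the exponent in Theorem 1 is exact. Moreover, among the dependent NTR priors that are minimax at smoothness $b$, the prior $\Pi_b$ has the best possible rate at every other smoothness simultaneously. Part (i) is a statistical form of the saturation of positive linear operators (Korovkin, 1960). The loss in part (ii) is a power of $n$, whereas general estimators pay only a logarithm for pointwise adaptation in regression (Lepski, 1990).

Finally, some margins cannot be repaired by any dependence structure.

**Proposition 3.** *Let a fixed dependent NTR prior have a margin $\rho$ that does not depend on $t$. Suppose that $\int_s^\infty\rho(w)\,dw\ge cs^{-\alpha}$ for small $s$, where $c>0$ and $1/2<\alpha<1$. Let $Z$ be uniform, and let $Y$ be standard exponential, independent of $Z$ and uncensored. Then, for $z$ in a set of positive measure, $\hat S(\tau|z)$ does not converge in probability to $e^{-\tau}$.*

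This applies to the $\alpha$-stable margins considered by Epifani and Lijoi (2010) whenever $\alpha>1/2$.

## 6. Concluding remarks

Up to smoothness two, and under the conditions of Definition 2, Dirichlet margins and exact updating cost nothing in the rate of estimation. What independent increments in time do rule out is adaptation and the use of higher smoothness. Theorem 3 does not cover priors that mix over the Lévy measure, and it would be interesting to know whether a tractable mixture can adapt.

The positive results concern interior points, continuous survival times, and covariates whose density is bounded below. Boundary points, discrete covariates and rounded times would need a separate treatment. We have also left open the margins that lie between (3.1) and those of Proposition 3.

## Appendix

**A1. Proof of Proposition 1.** Let $\mathcal N=\sum_j\delta_{(t_j,x_j)}$, and let $I$ index the exact observations. Given $\mathcal N$, consider the event that the units $i\in I$ fail at specified distinct atoms $(T_i,x_i)$ and that the others survive their censoring times. Its probability is

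$$\prod_{i\in I}(1-e^{-x_i(Z_i)})\,e^{-\mu_{Z_i}(0,T_i)}\prod_{i\notin I}e^{-\mu_{Z_i}(0,T_i]}.$$

Multiply by a functional $F(\mathcal N)\ge0$, sum over distinct atoms, and apply the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). The resulting measure of $(T_i)_{i\in I}$ has the following density with respect to $\prod_{i\in I}\gamma(dT_i)$:

$$\prod_{i\in I}g_{T_i}(Z_i;\mathcal R_i)\int\mathrm E\Big[F\Big(\mathcal N+\sum_{i\in I}\delta_{(T_i,x_i)}\Big)e^{-\sum_l\mu_{Z_l}(0,T_l]}\Big]\prod_{i\in I}Q_{i,T_i}(dx_i),$$

where $\mu$ is computed from $\mathcal N$ alone. Tilting a Poisson law by $e^{-\int\phi\,d\mathcal N}$ multiplies its intensity by $e^{-\phi}$. Dividing by the same expression with $F=1$ proves the claim. That expression is positive, so the posterior is determined almost surely under every law $P$ of Section 4. $\square$

**A2. Proof of Proposition 2.** Fix $z$. The marks whose cell contains $z$ give $x(z)$ the intensity $\rho^\circ$. At level $k$ there are $v_k^{-1}-1$ other cells. Hence the marks that miss $z$ and have mass above $u$ have total intensity $G(u)$.

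Let $j$ be the first level with $\sigma v_j\le w$. For small $w$ we have $a_j=v_j^{-1-2b/p}\ge(\sigma/w)^{1+2b/p}$, and so

$$\sum_k1\{w<\sigma v_k\}\pi_k(w)=1-\varphi(a_jw)\to1\qquad(w\to0).$$

Since $1-v_k\ge1/2$, it follows that $G(u)\ge(\kappa/3)\log(1/u)=7c_2\log(1/u)$ for small $u$. Thus $G$ decreases continuously from $\infty$ to $0$. The set $\{u:f_t(u)>s\}=\{u:G(u)<U_t(s)\}$ therefore has measure $U_t(s)$ under $-dG$. So the floors contribute $\rho_t-\rho^\circ$, and the margin is $\rho$.

By (3.1), $U_t(u^6)\le6c_2\log(1/u)+C_\tau\le G(u)$ for $t\le\tau$ and small $u$. This proves (i).

For (ii), the sum of all peak heights up to time $\tau$ has mean at most $\kappa\gamma(0,\tau]\sum_kv_k^{-1}\int_0^1\varphi(a_ku)\,du$. This is finite, because the terms are $O(k2^{-2bk})$. The floors of all marks have intensity at most $2\rho_t$, so their sum is almost surely finite too. Hence $\sum_{t_j\le\tau}\sup_zx_j(z)<\infty$. Almost surely, each $x_j$ is constant near the given point, and dominated convergence completes the proof. $\square$

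**A3. Proof of Theorem 1.** We first set up the notation and prove a lemma that is also used for Theorem 2.

The classes $\mathcal H(\beta,L)$ are nested up to a change of $L$. We may therefore replace $\beta$ by $\min(\beta,3b/2)$, which alters neither $\min(\beta,b)$ nor the condition $b<\beta$. Put $h=n^{-1/(2b+p)}$ and $\varepsilon=\varepsilon_n=h^b$. Then

$$\varepsilon^2=(nh^p)^{-1},\qquad\varepsilon^2\log n\lesssim h^\beta.$$

Constants may depend on $p,b,\beta,L,\tau$, on the prior, and on the distance of $z_0$ from the boundary. We take $n$ large. All estimates are uniform in $P$ and in $t\le\tau$.

Let $\omega_k=\min\{(2^kh)^{2b+p},(2^kh)^{-(2b+p)}\}$. Summing two geometric series gives

$$\sum_k\omega_k2^{-k\xi}\lesssim h^\xi\qquad\text{for }|\xi|<2b+p. \tag{A.1}$$

We have $\pi_k(u)\le a_{k+1}u$, and $\pi_k(u)\le1/(a_ku)$ for $k\ge2$. Hence, for fixed $j\ge1$ and $c>0$,

$$n^{j+1}\int_0^\infty u^j\pi_k(u)e^{-cnu}du\lesssim\omega_k. \tag{A.2}$$

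Let $K$ be the largest level with $nv_K\ge\log^2n$, so that $a_{K+1}\ge(n/\log^2n)^{1+2b/p}$. Since $2b/(2b+p)<\min(1,2b/p)$, there is $\vartheta>0$ such that

$$\frac1n+\sum_{k>K}\omega_k+n\sum_{k>K}\int_0^1\pi_k(u)\,du\ \lesssim\ \frac1n+\frac{n\log a_{K+1}}{a_{K+1}}\ \lesssim\ \varepsilon^{2+\vartheta}. \tag{A.3}$$

Fix $r\in(2,3)$ with $r<2+\vartheta$ and $(r-2)p<2b$.

Call a time $t$ *regular* if, for every $k\le K$ and every rectangle $B$ (modulo one) of volume at most $v_k$,

$$\Big|\sum_iR_i(t)1_B(Z_i)-n\int_By(t,z)\,dz\Big|\le C_0(nv_k\log n)^{1/2}. \tag{A.4}$$

The sets $\{Z\in B,\,T\ge t\}$ can be bracketed by polynomially many pairs of sets whose probabilities differ by $O(1/n)$. For this, use a grid of mesh $1/n$ for $B$, and open or closed half-lines at the $j/n$-quantiles of $T$. Bernstein's inequality and a union bound then show that, for $C_0$ large, the event $\Omega_n$ that all $t\le\tau$ are regular has probability at least $1-1/n$.

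At a given time $t$, write $\eta=ny(t,z_0)$, $\lambda_0=\lambda(t|z_0)$, $\lambda_i=\lambda(t|Z_i)$, and

$$m_{j,i}=\int x(z_0)^jQ_{i,t}(dx),\qquad w_k=A_k-A_{k+1},\qquad\tilde w_k=A_k^2-A_{k+1}^2.$$

By (4.3),

$$\eta^2\int_0^\infty u\pi_k(u)e^{-\eta u}du=w_k,\qquad\eta^3\int_0^\infty u^2\pi_k(u)e^{-\eta u}du=w_k+\tilde w_k, \tag{A.5}$$

and both quantities are $O(\omega_k)$ by (A.2). Let $\zeta_k(t)$ be the vector with coordinates $2^{-k}\{\frac12-\mathrm{frac}(2^k(z_{0j}-t))\}$. It points from $z_0$ to the centre of its level-$k$ cube.

**Lemma A.1.** *At a regular time, with sums over $i$ restricted to the units at risk,*

(a) $\displaystyle\sum_im_{1,i}\lambda_i=\lambda_0+1\{\beta>1\}\sum_{k\le K}w_k\,\nabla\lambda(t|z_0)\cdot\zeta_k(t)+O(h^\beta)$;

(b) $\displaystyle\sum_im_{1,i}^2\lambda_i=\frac{\lambda_0}\eta\sum_kd_kA_k^2+o(\varepsilon^2)$ *and* $\displaystyle\sum_i(m_{2,i}-m_{1,i}^2)\lambda_i=\frac{\lambda_0}\eta\sum_kd_kA_k+o(\varepsilon^2)$;

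(c) $\displaystyle\sum_im_{r,i}=o(\varepsilon^r)$;

(d) $\displaystyle\int x(z_0)e^{-\sum_lR_l(t)x(Z_l)}\nu_t(dx)\lesssim1/n$.

*Moreover, $\eta^{-1}\sum_kd_kA_k^j\asymp\varepsilon^2$ for $j=1,2$.*

*Proof.* The last assertion follows from $d_k\asymp2^{kp}$ and $A_k\asymp\min\{1,(2^kh)^{-(2b+p)}\}$.

Let $\eta_k(z)$ be the number at risk in the level-$k$ cell of $z$, divided by $v_k$. By (A.4), $\eta_k(z)\asymp n$ for $k\le K$. For these levels put $e_k(z)=\eta_k(z)/\eta-1$ and $e_k=e_k(z_0)$, and set

$$\theta_k=2^{-k\beta/2}+\Big(\frac{\log n}{nv_k}\Big)^{1/2}+h^{\beta/2}.$$

Let $B_k$ be the level-$k$ cell of $z_0$. Since $z_0$ is interior, $B_k$ wraps around the boundary for only a bounded number of levels, and so its diameter is $O(2^{-k})$. If $z\in B_k$, the level-$l$ cell of $z$ lies in $B_{k\wedge l}$. Therefore (A.4), Definition 2(ii) and (A.1) give

$$|e_l(z)|\lesssim\theta_k+\theta_l\quad(z\in B_k;\ k,l\le K),\qquad\sum_{k\le K}\omega_k\theta_k^2\lesssim h^\beta. \tag{A.6}$$

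*Step 1: removing the floors.* For $j\in\{0,1,2,r\}$ put

$$I_{j,i}=\frac1\kappa\int x(z_0)^j(1-e^{-x(Z_i)})e^{-\sum_{l\ne i}R_l(t)x(Z_l)}\nu_t(dx),$$

so that $m_{j,i}=I_{j,i}/I_{0,i}$. The marks with mass in $du$ have total intensity at most $\kappa\,du/u$.

If $u>n^{-1/2}$, then $k\le K$, and $B^c$ contains a cell of level one. The sum in the exponent is then at least $cn\{u+f_t(u)\}$. So these marks contribute less than any power of $1/n$.

If $u\le n^{-1/2}$, all values of $x$ are at most one and $f_t(u)\le u^6\le n^{-3}$. The marks whose cell misses $Z_i$, or misses $z_0$ when $j\ge1$, thus contribute at most $\int_0^{n^{-1/2}}u^5du=O(n^{-3})$. For the remaining marks, the floor changes the integrand by a factor $1+O(n^{-2})$.

With $s=u/v_k$ and $\chi(s)=(e^s-1)/s=1+O(s)$, we conclude that

$$I_{j,i}=\sum_k1_{B_k}(Z_i)\int_0^{\sigma v_k}s^j\chi(s)e^{-u\eta_k(Z_i)}\pi_k(u)\,du+O(n^{-3}), \tag{A.7}$$

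where the indicator is omitted if $j=0$. We have used that the displayed sum is $O(1/n)$. This follows from $\eta_k\asymp n$ and $\sum_k\pi_k=1$ for the levels $k\le K$, and from (A.3) for the others. The same estimates, with $x(z_0)$ in place of $x(z_0)^j(1-e^{-x(Z_i)})$, prove (d).

*Step 2: the denominator.* From now on, sums over levels stop at $K$ unless stated otherwise. By (A.3), the higher levels contribute $O(\varepsilon^{2+\vartheta})$ to $\eta I_{0,i}$. After writing $\chi=1+O(s)$, we may extend the remaining integrals to $(0,\infty)$. The error is smaller than any power of $1/n$, because $nv_k\ge\log^2n$. Since $\sum_{l\ge1}\pi_l=1$ and $\eta_l\asymp n$, another use of (A.3) gives $\eta I_{0,i}\asymp1$.

Next, for $e=e_l(Z_i)$, expand

$$\exp\{-u\eta(1+e)\}=(1-u\eta e)\exp(-u\eta)+O\big(n^2u^2e^2\exp(-cnu)\big).$$

The $O(s)$ term contributes $O(\sum_l\omega_l/(nv_l))=O(\varepsilon^2)$. So (A.2) and (A.5) give

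$$\eta I_{0,i}=1-\sum_lw_le_l(Z_i)+O\Big(\sum_l\omega_le_l(Z_i)^2+\varepsilon^2\Big).$$

Put $D_i=(\eta I_{0,i})^{-1}$. By (A.6) and the Cauchy–Schwarz inequality, for $Z_i\in B_k$,

$$D_i=1+\sum_lw_le_l(Z_i)+O(\theta_k^2)=1+O(\theta_k). \tag{A.8}$$

*Step 3: the numerators.* Let $j\ge1$. If $N$ units are at risk in $B_k$, then $Ns^j\chi(s)e^{-sN}\le1$ for $s\le1$. Applying this at the levels $k>K$, we obtain from (A.3) and (A.7) that

$$m_{j,i}=D_i\sum_k1_{B_k}(Z_i)F_{j,k}+\mathrm{rem}_{j,i},\qquad\sum_i|\mathrm{rem}_{j,i}|\lesssim\varepsilon^{2+\vartheta},$$

where

$$F_{j,k}=\eta\int_0^{\sigma v_k}s^j\chi(s)e^{-u\eta_k(z_0)}\pi_k(u)\,du\lesssim\omega_k(nv_k)^{-j}.$$

In particular, by (A.1),

$$\sum_im_{r,i}\lesssim\sum_k\omega_k(nv_k)^{1-r}+\varepsilon^{2+\vartheta}\lesssim\varepsilon^{2(r-1)}+\varepsilon^{2+\vartheta}=o(\varepsilon^r).$$

This is (c). Expanding as in Step 2, and using $(nv_k)^{-1}\le\theta_k^2$, we also find

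$$\eta v_kF_{1,k}=w_k-(w_k+\tilde w_k)e_k+O(\omega_k\theta_k^2),\qquad(\eta v_k)^2F_{2,k}=w_k+\tilde w_k+O(\omega_k\theta_k). \tag{A.9}$$

*Step 4: the cancellation.* Write $\langle\phi\rangle_k=(\eta v_k)^{-1}\sum_i1_{B_k}(Z_i)\phi_i$, so that $\langle1\rangle_k=1+e_k$. If $l\le k$, then $\langle e_l(Z)\rangle_k=e_l(1+e_k)$. If $l>k$, then $\langle e_l(Z)\rangle_k$ is the average of $e_l(\cdot)\{1+e_l(\cdot)\}$ over the level-$l$ subcells of $B_k$, and the average of $e_l(\cdot)$ over these subcells is $e_k$. In both cases,

$$\langle e_l(Z)\rangle_k=e_{k\wedge l}+O(\theta_k^2+\theta_l^2).$$

Hence (A.8) gives $\langle D\rangle_k=1+e_k+\sum_lw_le_{k\wedge l}+O(\theta_k^2)$. Multiplying by the first expansion in (A.9) and summing over $k$, we get

$$\sum_im_{1,i}=\sum_kw_k-\sum_k\tilde w_ke_k+\sum_{k,l}w_kw_le_{k\wedge l}+O(h^\beta).$$

Now $\sum_kw_k=1-A_{K+1}$, and

$$\sum_{k,l:\,k\wedge l=j}w_kw_l=(A_j-A_{K+1})^2-(A_{j+1}-A_{K+1})^2=\tilde w_j-2A_{K+1}w_j.$$

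Since $A_{K+1}\lesssim\varepsilon^{2+\vartheta}$, the terms linear in the $e_k$ cancel up to this order. Therefore

$$\sum_im_{1,i}=1+O(h^\beta). \tag{A.10}$$

If $\beta\le1$, then $\sum_im_{1,i}|\lambda_i-\lambda_0|\lesssim\sum_k\omega_k2^{-k\beta}+\varepsilon^{2+\vartheta}\lesssim h^\beta$, and (a) follows.

If $\beta>1$, the same bound holds for the remainder of the first-order Taylor expansion of $\lambda$. By (A.8), (A.9) and $2^{-k}\le\theta_k$,

$$\sum_im_{1,i}(Z_i-z_0)=\sum_kw_k\langle Z-z_0\rangle_k+O(h^\beta).$$

If $B_k$ does not wrap, the number at risk in any sub-rectangle of $B_k$ equals $\eta$ times its volume, up to $O(nv_k\theta_k)$. Integrating over coordinate slabs gives $\langle Z-z_0\rangle_k=\zeta_k(t)+O(2^{-k}\theta_k)$. For the bounded number of levels that may wrap, this estimate is trivial. By (A.6), (a) follows again.

*Step 5: the variances.* We have $B_k\cap B_l=B_{k\vee l}$ and $v_{k\vee l}/(v_kv_l)=1/v_{k\wedge l}$. Also $\lambda_i=\lambda_0+O(\theta_k)$ on $B_k$. Thus (A.8) and (A.9) give

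$$\sum_im_{1,i}^2\lambda_i=\frac{\lambda_0}\eta\sum_{k,l}\frac{w_kw_l}{v_{k\wedge l}}+O(E_n),\qquad\sum_im_{2,i}\lambda_i=\frac{\lambda_0}\eta\sum_k\frac{w_k+\tilde w_k}{v_k}+O(E_n),$$

where $E_n=\sum_k\omega_k\theta_k/(nv_k)+\varepsilon^{2+\vartheta}$. Since $\theta_k\lesssim2^{-k\beta/2}+(\log n)^{-1/2}$ for $k\le K$, (A.1) shows that $E_n=o(\varepsilon^2)$.

Extending the sums to all levels adds $O(\sum_{k>K}\omega_k/(nv_k))=O(2^{-2bK})=o(\varepsilon^2)$. The extended double sum equals $\sum_{k\ge1}\tilde w_k/v_k$. Finally, summation by parts gives

$$\sum_{k\ge1}\frac{A_k^j-A_{k+1}^j}{v_k}=\sum_{k\ge1}d_kA_k^j,$$

which proves (b). $\square$

We now prove the theorem. We first show that, for $\beta>1$, the gradient term in (a) averages out over time. The function $\zeta_k$ has period $2^{-k}$, mean zero and size $O(2^{-k})$. Over one period, $\nabla\lambda(\cdot|z_0)$ varies by $O(2^{-k(\beta-1)})$. Hence

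$$\sup_{t\le\tau}\Big|\int_0^t\nabla\lambda(s|z_0)\cdot\zeta_k(s)\,ds\Big|\lesssim2^{-k\beta}+2^{-2k}\lesssim2^{-k\beta}.$$

By (A.2) and (A.5), $|\partial w_k/\partial\eta|\lesssim\omega_k/n$. Since $\eta$ is monotone in time and of order $n$, the supremum and the total variation of $w_k$ on $[0,\tau]$ are $O(\omega_k)$. Integration by parts and (A.1) show that the gradient term integrates to $O(h^\beta)$. Thus, for every $\beta$, on $\Omega_n$,

$$\sup_{t\le\tau}\Big|\int_0^t\sum_im_{1,i}R_i\lambda_i\,ds-\Lambda_P(t|z_0)\Big|\lesssim h^\beta. \tag{A.11}$$

Let $N_i(t)=\Delta_i1\{T_i\le t\}$. In the filtration generated by the covariates and the observed history, the processes $N_i-\int R_i\lambda_i\,ds$ are orthogonal martingales. Let $\iota(t)$ be the indicator that $t$ is regular. Both $\iota$ and $m_{j,i}$ are predictable. Define

$$\hat M(t)=\sum_i\int_0^t\iota\,m_{1,i}\,dN_i,\qquad\Gamma(t)=\sum_i\int_0^t\iota\,(m_{2,i}-m_{1,i}^2)\,dN_i,$$

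and let $\hat X$ be $\hat M$ minus its compensator. By Proposition 1 and (A.11), on $\Omega_n$ a posterior draw satisfies

$$\mu_{z_0}(0,t]=\hat M(t)+X(t)+\mu^*_{z_0}(0,t],\qquad\hat M(t)=\Lambda_P(t|z_0)+\hat X(t)+O(h^\beta), \tag{A.12}$$

where

$$X(t)=\sum_{i:\,T_i\le t,\ \Delta_i=1}\{x_i(z_0)-m_{1,i}(T_i)\}.$$

Given $\boldsymbol D$, the process $X$ has independent centred increments and variance function $\Gamma$.

Lemma A.1(b) gives $\mathrm E_P\Gamma(\tau)\lesssim\varepsilon^2$ and $\mathrm E_P\hat X(\tau)^2\lesssim\varepsilon^2$. Lemma A.1(d) gives $\mathrm E[\mu^*_{z_0}(0,\tau]\mid\boldsymbol D]\lesssim1/n$ on $\Omega_n$. Apply Doob's inequality to $X$ and $\hat X$, and use that $e^{-w}$ is 1-Lipschitz on $[0,\infty)$. Off $\Omega_n$ the loss is at most one. The risk is therefore $O(h^\beta+\varepsilon+1/n)=O(h^{\min(\beta,b)})$. $\square$

**A4. Proof of Theorem 2.** It suffices to consider an arbitrary sequence $P_n$ of admissible laws, and to argue along subsequences. By the last assertion of Lemma A.1, the $V_{j,n}$ are uniformly Lipschitz and $V_{j,n}(\tau)\asymp1$. The $S_{P_n}$ are uniformly Lipschitz too. We may thus assume that $V_{j,n}\to V_j$ and $S_{P_n}\to S_0$ uniformly, with $V_j(\tau)>0$. Since $b<\beta$, we have $h^\beta=o(\varepsilon)$.

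By Lemma A.1(b), the predictable variation of $\hat X/\varepsilon$ converges in probability to $V_2$. By part (c) and $m_{1,i}^r\le m_{r,i}$, its jumps satisfy Lyapunov's condition. Rebolledo's theorem (Andersen, Borgan, Gill and Keiding, 1993, Theorem II.5.1) then gives $\hat X/\varepsilon\Rightarrow\mathbb B\circ V_2$.

Let $\tilde\Gamma$ be the compensator of $\Gamma$. By part (b), $\tilde\Gamma/\varepsilon^2\to V_1$ uniformly in probability. Apply the Burkholder–Davis–Gundy inequality with exponent $r/2\in(1,2)$, and use $m_{2,i}^{r/2}\le m_{r,i}$. This gives

$$\mathrm E\|\Gamma-\tilde\Gamma\|^{r/2}\lesssim\mathrm E\sum_i\int_0^\tau\iota\,m_{r,i}\,dN_i=o(\varepsilon^r).$$

Thus, in probability, the conditional variance function of $X/\varepsilon$ converges uniformly to $V_1$, and the sum of the conditional $r$-th absolute moments of its jumps tends to zero. By the invariance principle for independent summands, the conditional law of $X/\varepsilon$ converges weakly in probability to that of $\mathbb B\circ V_1$.

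Since $\hat M+X\ge0$ and $X$ is conditionally centred, a second-order expansion gives $\|\hat S-e^{-\hat M}\|\lesssim\Gamma(\tau)+1/n$ on $\Omega_n$. This is $o_P(\varepsilon)$. Linearizing the exponential in (A.12) now proves both Gaussian approximations.

The variable $\|S_0\cdot\mathbb B\circ V_j\|$ is the norm of a nonzero centred Gaussian element of $C[0,\tau]$. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$. So $\hat r_n/\varepsilon$ converges in probability to the $(1-\delta)$-quantile $r_*$ of $\|S_0\cdot\mathbb B\circ V_1\|$, and the coverage converges to $\mathbb P(\|S_0\cdot\mathbb B\circ V_2\|\le r_*)$.

Because $A_k^2\le A_k$, the function $V_1-V_2$ is nondecreasing. Hence $\mathbb B\circ V_1$ is distributed as $\mathbb B\circ V_2$ plus an independent process. By Anderson's inequality, the limiting coverage is at least $1-\delta$. $\square$

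**A5. Proofs of Theorem 3 and Corollary 1.** Constants in the proof of the theorem depend only on $p$ and $\tau$. Under $P_q$, the law of $(Z_i,T_i)_{i\le n}$ does not involve $q$. Neither the law of $\mu^*$ nor $Q_{i,T_i}$ involves the indicators $\Delta_l$. We may therefore generate the data and a posterior draw in the following order:

1. Draw all the pairs $(Z_i,T_i)$.
2. Independently draw $W_0=\mu^*_{z_0}(0,\tau]$ and, for every $i$, $W_i=x_i(z_0)1\{T_i\le\tau\}$ with $x_i\sim Q_{i,T_i}$.
3. Draw independent $\Delta_i\sim\mathrm{Bernoulli}(q(Z_i))$.

The first two stages do not involve $q$. Let $\mathcal G$ be the $\sigma$-field they generate. With sums over $1\le i\le n$, the error of the draw on the scale of the cumulative hazard is

$$X_q=W_0+\sum_i\Delta_iW_i-\tau q(z_0).$$

Put $s_q^2=\mathrm E(X_q^2\mid\mathcal G)$. The conditional variance of $X_q$ is at least $\frac3{16}\sum_iW_i^2$, and so $\mathrm E(X_q^4\mid\mathcal G)\lesssim s_q^4$. By the Paley–Zygmund inequality,

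$$\mathbb P(|X_q|\ge s_q/2\mid\mathcal G)\gtrsim1. \tag{A.13}$$

Let $\varrho_i=|Z_i-z_0|/\sqrt p$. The conditional means of $X_{q_1}$ and $X_{q_2}$ differ from that of $X_{q_0}$ by $\frac14(\sum_iW_i-\tau)$ and $\frac14\sum_iW_i\varrho_i^\beta$, respectively. Hence

$$s:=\max_{j=0,1,2}s_{q_j}\gtrsim\Big(\sum_iW_i^2\Big)^{1/2}+\Big|\sum_iW_i-\tau\Big|+\sum_iW_i\varrho_i^\beta.$$

Let $H$ be the smallest of the $\varrho_l$ for which $\sum_{i:\varrho_i\le\varrho_l}W_i\ge\frac12\sum_iW_i$, and let $h_n$ be a median of $H$. Neither depends on $q$ or $\beta$. Write $N(\varrho)=\#\{i:\varrho_i\le\varrho\}$.

If $\sum_iW_i<\tau/2$, then $s\gtrsim1$. Otherwise each of the sets $\{i:\varrho_i\le H\}$ and $\{i:\varrho_i\ge H\}$ carries weight at least $\tau/4$. Since the $W_i$ are nonnegative, the Cauchy–Schwarz inequality then gives

$$s\gtrsim H^\beta+N(H)^{-1/2}.$$

By Daniels' theorem (Shorack and Wellner, 1986, Section 9.1), with probability at least $3/4$ we have $N(\varrho)\le4n\,\mathbb P(\varrho_1\le\varrho)\lesssim n\varrho^p$ for all $\varrho$ simultaneously. So $s\gtrsim h_n^\beta$ with probability at least $1/2$, and $s\gtrsim\min\{1,(nh_n^p)^{-1/2}\}$ with probability at least $1/4$.

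Take the larger of these two deterministic bounds. For one of the three functions $q_j$, we then have $s_{q_j}\gtrsim\min\{1,h_n^\beta+(nh_n^p)^{-1/2}\}$ with probability at least $1/12$. The theorem follows from (A.13) and the inequality $|S(\tau|z_0)-S_{P_q}(\tau|z_0)|\gtrsim\min(1,|X_q|)$.

By the theorem, any rate on $\mathcal T_\beta$ satisfies $r_n\gtrsim\min\{1,h_n^\beta+(nh_n^p)^{-1/2}\}$. Minimizing over $h_n$ with $\beta=2$ gives part (i) of the corollary. The assumption of part (ii) forces $h_n\asymp n^{-1/(2b+p)}$, and substituting this proves part (ii). $\square$

**A6. Proof of Proposition 3.** Let $\psi=\int_0^\infty(1-e^{-s})\rho(s)\,ds$. For a list $\mathcal R$ of length $k$, restrict the integral defining $g_t$ to $\{x(z)>s\}$, and use $1-e^{-\sum x(z')}\le\sum(1-e^{-x(z')})$. This gives

$$\psi\ge g_t(z;\mathcal R)\ge(1-e^{-s})\Big\{\int_s^\infty\rho(w)\,dw-k\psi\Big\}.$$

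Taking $s$ to be a small multiple of $(k+1)^{-1/\alpha}$ shows that $g_t(z;\mathcal R)\gtrsim(k+1)^{1-1/\alpha}$. For independent uniform $Z_0,Z_1,\dots$, the quantity $\ell_t(k)=-\mathrm E\log g_t(Z_0;Z_1,\dots,Z_k)$ therefore satisfies

$$\ell_t(k)-\ell_t(0)\le(1/\alpha-1)\log(k+1)+C. \tag{A.14}$$

By (2.2), $-\log\hat S(\tau|Z_0)$ is an integral plus a sum of nonnegative terms. With $\bar x=\int(1-e^{-x(z)})\,dz$, we have

$$\mathrm E\,g_t(Z_0;Z_1,\dots,Z_k)=\int\bar x(1-\bar x)^k\nu_t(dx).$$

This is at most $\psi$ and tends to zero as $k\to\infty$. So the integral term tends to zero in mean.

Let $J_n$ be the expectation of the sum, and let $K_{n,t}$ be Binomial$(n,e^{-t})$. Since covariates and survival times are independent,

$$J_n=\int_0^\tau ne^{-t}\,\mathrm E\{\ell_t(K_{n-1,t}+1)-\ell_t(K_{n-1,t})\}\,dt=n\int_0^\tau\{\mathrm E\,\ell_t(K_{n,t})-\mathrm E\,\ell_t(K_{n-1,t})\}\,dt.$$

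The sum $\sum_{n\le N}J_n/n$ telescopes. By (A.14) it is at most $\tau(1/\alpha-1)\log(N+1)+C\tau$. Hence $\liminf J_n\le\tau(1/\alpha-1)<\tau$. If $\hat S(\tau|z)$ converged in probability to $e^{-\tau}$ for almost every $z$, Fatou's lemma would give $\liminf J_n\ge\tau$, a contradiction. $\square$
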